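# Exact Local Convergence Rates of the Iri-Imai Algorithm for Some Convex Programs Whose Solution Is Not a Vertex

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iri-Imai algorithm applies Newton's method with exact line search to a multiplicative barrier function, in which the objective is raised to an integer power $q>m+1$, where $m$ is the number of constraints. In this paper, its local rate is studied for harmonically convex programs with a nondegenerate solution that is not a vertex.

Suppose that one constraint is active. If the objective is linear, every infinite run converges linearly with the exact ratio $(\sqrt{q^2+1}-1)/q$. If the active constraint is affine, the exact ratio is $\sqrt{q^2+1}-q$. If both are curved and a pinching condition holds, the ratio still exists and lies in a narrow window next to one of these two values. The slow window is forced as soon as the constraint carries a share of order $q^{-3}$ of the curvature. For several active constraints, each affine or curved and at least one curved, superlinear convergence is excluded for most starting points near the solution, provided that $q$ is at least twice their number.

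**Key Words:** Convex programming, multiplicative barrier function, Iri-Imai algorithm, exact line search, local convergence rate.

## 1 Introduction

Shortly after Karmarkar's work (Ref. 1), Iri and Imai (Ref. 2) proposed to solve a linear program by applying Newton's method to a single convex function, the multiplicative barrier function. They proved local quadratic convergence under exact line search and nondegeneracy. Tsuchiya (Ref. 3) extended this result to degenerate linear programs. Polynomial complexity bounds were given by Iri (Ref. 4) and by Sturm and Zhang (Ref. 5), among others.

Zhang (Ref. 6) carried the algorithm over to harmonically convex programs and proved a globally linear rate. He left the local rate open, and suggested that fast local convergence may persist for some smooth problems.

A nonlinear program, unlike a linear one, may have a unique solution in the interior of a face. We ask what the limiting error ratio is at such a solution, and which data of the problem determine it. We know of no earlier treatment of this question.

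For a nondegenerate solution with one active constraint, the answer is governed by the exponent $q$ and by the way in which the curvature of the Lagrangian is shared between the objective and the constraint. Let

$$r_0:=\sqrt{q^2+1}-q\approx\frac1{2q},\qquad r_1:=\frac{\sqrt{q^2+1}-1}{q}\approx1-\frac1q. \tag{1}$$

Every infinite run has the ratio $r_0$ if the active constraint is affine, and the ratio $r_1$ if the objective is linear. The dimension, the conditioning, the harmonic constant and the starting point play no role.

In the intermediate cases we assume that the constraint's share of the curvature varies with the direction by a factor of at most $q$. The ratio then exists, solves an explicit equation, and never lies between $1/q$ and $1-1/(q-1)$. A share of at least $1/(3(q-1)^3)$ forces it above this gap (Theorem 4.1). When an active constraint is curved, we also obtain lower bounds for several active constraints, and for other step length rules with one active constraint. These bounds hold for most starting points near the solution (Theorem 5.1).

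Three earlier works are related in spirit. Powell (Ref. 7) showed that Karmarkar's algorithm can creep along a finely discretized circle. Wright and Jarre (Ref. 8) showed that a linear objective is advantageous for the classical logarithmic barrier method; here the opposite is true. Finally, the idea of following the spectral distribution of the error is taken from Akaike's analysis of steepest descent (Ref. 9).

Section 2 states the algorithm and the assumptions, and Section 3 expands the Newton direction. Section 4 treats one active constraint, and Section 5 gives the lower bounds. Section 6 concludes.

## 2 The Iri-Imai Algorithm near a Nonvertex Solution

We consider the problem

$$(P)\qquad \min\ g_0(x)\quad\text{s.t.}\quad g_i(x)\ge0,\ i=1,\dots,m,\quad x\in\mathbb R^n.$$

Let $F$ be the feasible set, and let $F^\circ$ be the set on which all constraints hold strictly. We also write $f$ for $g_0$. The first assumption is the setting of Ref. 6.

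**Assumption 2.1** Each of the functions $g_0,-g_1,\dots,-g_m$ is convex and twice continuously differentiable on $\mathbb R^n$. It is also harmonically convex, i.e., its Hessians at any two points dominate each other up to a fixed factor. The set $F$ is bounded, $F^\circ$ is nonempty, and the optimal value is zero.

**Assumption 2.2** At an optimal solution $x^*$, exactly $g_1,\dots,g_k$ are active, where $1\le k<n$. Their gradients are independent, and $\nabla f(x^*)=\sum_{i\le k}\pi_i\nabla g_i(x^*)$ with all $\pi_i>0$. The Hessian at $x^*$ of the Lagrangian $\phi:=f-\sum_{i\le k}\pi_ig_i$ is positive definite on
$$Y:=\{y:\nabla g_i(x^*)^Ty=0,\ 1\le i\le k\}.$$
Each active constraint is either affine or *curved*, which means that its Hessian at $x^*$ is negative definite on $Y$.

Fix an integer $l>1$, let $q:=m+l\ge3$, and define

$$G(x):=\frac{f(x)^q}{\prod_{i=1}^m g_i(x)},\qquad g(x):=\log G(x),\qquad x\in F^\circ.$$

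**The Iri-Imai Algorithm**

**Step 0** Choose $x^0\in F^\circ$ and set $j:=0$.

**Step 1** Compute $\xi^j:=-\nabla^2G(x^j)^{-1}\nabla G(x^j)$. If the ray $\{x^j+t\xi^j:t\ge0\}$ meets $x^*$, stop there.

**Step 2** Let $x^{j+1}$ minimize $G$ on the part of the ray in $F^\circ$. Increase $j$ by one and return to Step 1.

Affine changes of variables and positive scalings of the constraints do not affect the algorithm. Hence we take $x^*=0$ and $\pi_i=1$. We use coordinates $x=(y,z)$ in which $z_i=\nabla g_i(0)^Tx$ and $\nabla^2_{yy}\phi(0)=I$. The matrices

$$A_0:=\nabla^2_{yy}f(0),\qquad A_i:=-\nabla^2_{yy}g_i(0)\quad(1\le i\le k)$$

are positive semidefinite and sum to $I$. We call the eigenvalues of $A_i$ the *curvature shares* of the $i$th constraint.

The function $\phi$ is convex, with $\phi(0)=0$ and $\nabla\phi(0)=0$. Therefore the numbers

$$u:=\phi/f,\qquad \sigma_i:=g_i/f\quad(1\le i\le k)$$

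are nonnegative on $F^\circ$ and sum to one. By Taylor's formula, $z_i=g_i+O(\|x\|^2)$ and $2\phi=\|x\|^2+O(\|z\|\|x\|)+o(\|x\|^2)$. Thus, as $x\to0$ in $F$,

$$\|x\|^2=O(f),\qquad z=O(f),\qquad \|x\|^2=2\phi+o(f). \tag{2}$$

In particular, $x^*$ is the only solution of (P).

**Lemma 2.1** The algorithm is well defined, and every infinite run converges to $x^*$.

**Proof.** For a direction $d$, put

$$a:=\frac{\nabla f^Td}{f},\qquad b_i:=\frac{\nabla g_i^Td}{g_i},\qquad W:=q\frac{\nabla^2f}{f}-\sum_{i=1}^m\frac{\nabla^2g_i}{g_i}.$$

As in Refs. 2 and 4, differentiation gives

$$\frac{d^T\nabla^2G\,d}{G}=d^TWd+q(q-1)\Big(a-\frac{\sum b_i}{q-1}\Big)^2+\sum b_i^2-\frac{(\sum b_i)^2}{q-1}. \tag{3}$$

Since $q-1>m$, this expression is nonnegative. If it vanishes, then all $b_i$ and $d^TWd$ vanish. By harmonic convexity, all constraints are then constant along $d$, and boundedness gives $d=0$. So $\nabla^2G$ is positive definite.

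Convexity of $f$ and concavity of the $g_i$ give $G(tx)\le t^lG(x)$ for $0<t\le1$. Hence $\inf G=0$, and $\nabla G$ never vanishes. Moreover, $G$ tends to infinity at every boundary point other than $x^*$. So Step 2 is well defined, and no such boundary point is a cluster point. Near any point of $F^\circ$ an iteration reduces $G$ by a fixed positive amount, so there is no cluster point in $F^\circ$ either. $\square$

A superscript $+$ will refer to the next iterate $x^+=x+d$. Exact line search gives

$$q\,\frac{\nabla f(x^+)^Td}{f^+}=\sum_{i=1}^m\frac{\nabla g_i(x^+)^Td}{g_i^+}. \tag{4}$$

Let $E_i:=g_i^+-\nabla g_i(x^+)^Td-g_i\ge0$. Since $\nabla f(x^+)^Td\ge f^+-f$, equation (4) implies $l+\sum_i(g_i+E_i)/g_i^+\le qf/f^+$. Consequently,

$$f^+\le\frac ql\,f,\qquad q\sigma_i^+\ge\sigma_i+\frac{E_i}{f}\quad(1\le i\le k). \tag{5}$$

## 3 Analysis of the Newton Direction

Let $d=t\xi$, $t>0$, be a step along the Newton direction at $x$, and let $a,b_i,W$ be as above. Put

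$$c:=t+\nabla g^Td,\qquad \mu:=q(c-a),\qquad \psi_i:=\mu+(b_i-c)/\sigma_i\quad(1\le i\le k).$$

All these quantities are proportional to $t$, and

$$a=c-\mu/q,\qquad b_i=c-\mu\sigma_i+\sigma_i\psi_i. \tag{6}$$

The Newton equation reads $\nabla^2g\,d+c\nabla g=0$. Multiplying by $f$ and using $f=\phi+\sum_{i\le k}g_i$, we obtain

$$Hd+\mu\nabla\phi+\sum_{i\le k}\psi_i\nabla g_i=cf\sum_{i>k}\frac{\nabla g_i}{g_i}, \tag{7}$$

where $H:=fW+f\sum_{i>k}\nabla g_i\nabla g_i^T/g_i^2$. Substituting (6) in the identity $a=\nabla\phi^Td/f+\sum_{i\le k}\sigma_ib_i$ gives

$$cu=\mu X+\frac{\nabla\phi^Td}{f}+\sum_{i\le k}\sigma_i^2\psi_i,\qquad X:=\frac1q-\sum_{i\le k}\sigma_i^2. \tag{8}$$

The Cauchy-Schwarz inequality, applied to $u+\sum\sigma_i=1$, shows that

$$X\le u^2/(q-k). \tag{9}$$

Let $s$ be the smallest $\sigma_i$ belonging to a curved constraint, with $s:=1$ if there is none. Let

$$H_0:=qA_0+\sum_{i\le k}A_i/\sigma_i.$$

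The eigenvalues of $sH_0$ lie between two positive constants. As $x\to0$, we have $H=O(1/s)$ and $H_{yy}=H_0+o(1/s)$. We write $\delta:=\|x\|$ and note that $f=O(\delta)$.

**Lemma 3.1** Let $x\to0$ with $\max_i\sigma_i=O(s)$, and put $\Theta:=|\mu|\delta+|c|f$. Then $d=O(s\Theta)$ and $\psi=O(\Theta)$.

**Proof.** The $z$-rows of (7) give $\psi=O(\|d\|/s+\Theta)$. Together with (6), this yields
$$d_{z_i}=f\sigma_ib_i+O(\delta\|d\|)=O(s\Theta+\delta\|d\|).$$
The $y$-rows give $d_y=O(\|d_z\|+s\Theta+s\delta\|\psi\|)$. Thus $\|d\|=O(s\Theta+\delta\|d\|)$, and both claims follow. $\square$

For $0<\eta<1$, let

$$\Omega(\eta):=\{x\in F^\circ:\ u\ge\eta,\ s\ge\eta\max_i\sigma_i\}.$$

The second condition is automatic if $k=1$. Define

$$v:=y/\|y\|,\qquad w:=\mu H_0^{-1}v,$$

where $v$ is any unit vector if $y=0$. Note that $\|w\|$ is of the exact order $|\mu|s$.

**Lemma 3.2** Let $x\to0$ in $\Omega(\eta)$. Then eventually $\mu>0$. Uniformly in the step length, and for $1\le i\le k$,

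$$d=-\|y\|\,\big((w,0)+o(\|w\|)\big), \tag{10}$$

$$b_i=-2v^Tw+\mu\Big(\frac Xu-\sigma_i\Big)+o(\|w\|),\qquad b_i-a=\mu\Big(\frac1q-\sigma_i\Big)+o(\|w\|). \tag{11}$$

Uniformly for bounded $w$, we also have

$$\frac{\phi(x+d)}{\phi(x)}=\|v-w\|^2+o(\|w\|), \tag{12}$$

$$\frac{g_i(x+d)}{g_i(x)}=1-2v^Tw+\mu\Big(\frac Xu-\sigma_i\Big)-\frac u{\sigma_i}\,w^TA_iw+o(\mu). \tag{13}$$

**Proof.** By (2), $f$ is of the exact order $\delta^2$. Hence $z=O(\delta^2)$, $\phi=(1+o(1))\|y\|^2/2$ and $\nabla_y\phi=y+o(\delta)$.

Lemma 3.1 and (8) give $cu=O(|\mu|+|c|\delta)$, so $c=O(|\mu|)$. It follows that $\psi=O(|\mu|\delta)$ and $d=O(|\mu|s\delta)$. In particular, $\mu\ne0$. From $d_{z_i}=f\sigma_ib_i+O(\delta\|d\|)$ we get $d_z=O(|\mu|s\delta^2)$.

The $y$-rows of (7) now read $H_0d_y+\mu y=o(|\mu|\delta)$, which proves (10). Equation (8) becomes
$$c=-2v^Tw+\mu X/u+o(\|w\|),$$
and (6) gives (11). Taylor's formula gives (12) and (13). In (13), the error in the second order term is zero for an affine constraint, and is $o(\|w\|^2/s)=o(|\mu|)$ for a curved one.

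Finally, (6) gives $\nabla g^Td=(q-k)c-\mu u+o(|\mu|s)$. By (9),
$$\nabla g^Td/\mu\le-2(q-k)\,v^TH_0^{-1}v+o(s)<0.$$
Since $d$ is a descent direction, $\mu>0$. $\square$

## 4 The Exact Rate for One Active Constraint

In this section $k=1$. We write

$$\sigma:=\sigma_1,\qquad \rho:=\frac{g_1}{\phi}=\frac{\sigma}{1-\sigma},\qquad \chi:=1-(q-1)\rho,\qquad \theta:=q\sigma,$$

with $\rho=\infty$ if $\phi=0$. The conditions $\chi>0$, $\theta<1$ and $\rho<1/(q-1)$ are equivalent.

A *state* is a pair $(\rho,v)$ with $\|v\|=1$ and $0\le\rho<\infty$, where $\rho=0$ is allowed only if $g_1$ is curved. For a function of the eigenvalues $\alpha$ of $A_1$, let $\langle\cdot\rangle$ be its average, weighted by the squared norms of the projections of $v$ on the eigenspaces.

We parametrize the Newton ray by $\tau:=\mu\sigma$. On the eigenspace of $\alpha$, the vector $w$ is then $e$ times $v$, where

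$$e:=\tau/D,\qquad D=D(\alpha):=\theta+(1-\theta)\alpha.$$

We also use three affine functions of $\alpha$:

$$U:=\alpha+\rho,\qquad P:=\frac{(1+\rho)\chi}{q}\,D=\chi\Big((1-\alpha)\rho+\alpha\frac{1+\rho}q\Big)=\chi\rho+\frac{\alpha\chi^2}{q},$$

$$V:=U-P=(q-1)\Big((1-\alpha)\rho^2+\alpha\frac{(1+\rho)^2}{q}\Big)>0.$$

Suppose that $x\to0$ and that its pair $(\rho,v)$ tends to a state. By (12) and (13), the ratios $\phi(x+d)/\phi(x)$ and $g_1(x+d)/\phi(x)$ tend, uniformly for bounded $\tau$, to

$$R(\tau):=\langle(1-e)^2\rangle,\qquad S(\tau):=\langle\rho(1-2e)+Pe-\alpha e^2\rangle=\rho R+\langle Pe-Ue^2\rangle. \tag{14}$$

**Lemma 4.1** For every state, the set $\{\tau>0:S>0\}$ is a bounded interval $(0,\bar\tau)$, on which $\Gamma:=(S+R)^q/S$ has a unique minimizer $\tau^*$. Moreover, $R(\tau^*)>0$. If $x\to0$ and its pair tends to this state, then the exact step satisfies $\tau\to\tau^*$.

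**Proof.** The function $S$ is concave and $S(0)=\rho$. If $\rho=0$, then $S'(0)=1/q$. Wherever $R=0$, we have $S=-\langle V\rangle<0$. If $g_1$ is affine, this occurs at $e=1$; otherwise $S\to-\infty$. Hence $\bar\tau$ is finite, $R>0$ on $[0,\bar\tau]$, and $\Gamma\to\infty$ at $\bar\tau$.

If $\rho=0$, then $\Gamma\to\infty$ at $0$ as well. If $\rho>0$, then
$$(\log\Gamma)'(0)=(q-1)R'(0)-\chi^2/(q\rho)<0.$$
Since $S+R$ is convex, the computation (3) shows that $\Gamma$ is convex. It is a nonconstant rational function, so it has a unique minimizer, which is interior.

On the ray, the convex functions $G(x+d)/\phi(x)^{q-1}$ converge pointwise on $(0,\bar\tau)$ to a positive multiple of $\Gamma$. Their minimizers therefore converge to $\tau^*$. $\square$

Lemma 4.1 defines the *limit map*

$$\rho^+:=S/R,\qquad v^+:=(v-w)/\sqrt R,\qquad\text{evaluated at }\tau=\tau^*.$$

The condition $\Gamma'(\tau^*)=0$ can be written as

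$$\chi^+S'=q\rho^+R'. \tag{15}$$

The next three lemmas concern this map. In their proofs, $\tau=\tau^*$.

**Lemma 4.2** For every state, $0<\rho^+<1/(q-1)$.

**Proof.** We must show that $\chi^+>0$.

Suppose first that $\chi\le0$. Then $1\le D\le\theta$ and
$$Pe=\tau\rho(1/\theta-1)/u\le\tau\rho(1/\theta-1).$$
By (14), $0<S\le\rho(1-\tau-\tau/\theta)$. So $e\le\tau<1$, and $R'<0$. Also $S'<0$, since $P\le0$ and $\rho>0$. Now (15) gives $\chi^+>0$.

Suppose next that $0<\chi\le1$. By (14),
$$\chi^+R=\big\langle\chi(1-e)^2-(q-1)Pe+(q-1)Ue^2\big\rangle.$$
For fixed $e>0$, the expression in brackets is affine in $\alpha$. At $\alpha=0$ it equals
$$(e-\chi)^2+\chi(1-\chi)(1-e)=\chi(1-e)^2+(1-\chi)e(e-\chi).$$
Use the first form for $e<1$ and the second for $e\ge1$. The value is nonnegative, and it is positive if $\rho>0$. At $\alpha=1$ the expression equals
$$\chi(1-e)^2+(q-\chi)e(e-\chi/q)\ge\chi(1-3e+3e^2)>0.$$
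A state never has $\rho=\alpha=0$, so the average is positive. $\square$

Let $\alpha_{\min}$ and $\alpha_{\max}$ be the extreme eigenvalues of $A_1$. We now show that the error moves toward the directions of largest curvature share.

**Lemma 4.3** Let $0<\alpha_{\max}\le q\alpha_{\min}$ and $0<\rho<1/(q-1)$. Let $\bar\alpha$ be the largest eigenvalue with positive weight in $v$. Then the limit map strictly increases this weight, unless the weight is one, in which case it remains one.

**Proof.** Put $D_0:=D(\alpha_{\min})$ and $\bar D:=D(\bar\alpha)$. Since $D$ is strictly increasing, it suffices to prove that

$$\tau/D_0+\tau/\bar D<2. \tag{16}$$

Indeed, (16) gives $|1-e(\alpha)|<1-e(\bar\alpha)$ for every eigenvalue $\alpha<\bar\alpha$.

Suppose that (16) fails. Then $e\ge2/(1+D/D_0)$ for all eigenvalues $\alpha\le\bar\alpha$. We have
$$P\le\rho+\frac\alpha q,\qquad \frac D{D_0}\le\min\Big\{q,\,1+\frac\alpha\theta\Big\},\qquad \frac\rho\theta=\frac{1+\rho}q\le\frac12.$$
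Therefore
$$P\Big(1+\frac D{D_0}\Big)\le\rho\Big(2+\frac\alpha\theta\Big)+\frac{\alpha(1+q)}q\le2U.$$
Thus $P\le Ue$, and (14) gives $\rho^+\le\rho$.

The function $\Gamma=S^{q-1}(1+R/S)^q$ has decreased, so $S(\tau)<S(0)$. By concavity $S'<0$, and by (15) and Lemma 4.2 also $R'<0$. Let $\gamma:=q\rho/\chi=\theta/(1-\theta)$, which exceeds $\rho$. Since $\rho^+\le\rho$, equation (15) gives $S'\ge\gamma R'$. On the other hand,
$$\tau S'=\rho\tau R'+\langle Pe-2Ue^2\rangle\le\rho\tau R'-\langle Ue^2\rangle.$$
Since $-\tau R'=2\langle e-e^2\rangle$, we obtain
$$\langle Ue^2\rangle\le2(\gamma-\rho)\langle e-e^2\rangle.$$
Substituting $U=D/(1-\theta)-(\gamma-\rho)$ and $De=\tau$ gives
$$\frac{\tau}{(\gamma-\rho)(1-\theta)}+\frac{\langle e^2\rangle}{\langle e\rangle}\le2.$$
Here $(\gamma-\rho)(1-\theta)<\theta\le D_0$ and $\langle e^2\rangle/\langle e\rangle\ge\tau/\bar D$. So (16) holds, which is a contradiction. $\square$

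**Lemma 4.4** Let $v$ be an eigenvector of $A_1$ with eigenvalue $\alpha$. On $(0,1/(q-1))$, the map $\rho\mapsto\rho^+$ is nondecreasing and has finitely many fixed points. At a fixed point, the number $r:=1-e$ lies in $(0,1)$ and satisfies

$$(q-1)\alpha(1-r)^2=(1+r)(1-\chi)(\chi+r-1),\qquad \chi=\sqrt{\frac{2qr(1-r)}{1+r}}<1. \tag{17}$$

Moreover, $r_0\le r\le r_1$, with $r=r_0$ if $\alpha=0$ and $r=r_1$ if $\alpha=1$.

**Proof.** Since $S<0$ at $e=1$, we have $0<r<1$. Put
$$J:=\frac{(U+V)^2}{V},\qquad \zeta:=\frac{V}{(U+V)r}.$$
Then (14) gives

$$\alpha+\rho^+=\frac{(U+V)r-V}{r^2}=J\zeta(1-\zeta), \tag{18}$$

so $0<\zeta<1$. Differentiating $\Gamma=r^{2(q-1)}(1+\rho^+)^q/\rho^+$ along the ray with respect to $\zeta$, we find that at the minimizer

$$\frac{2\zeta-1}{1-\zeta}\cdot\frac{(\alpha+\rho^+)\chi^+}{\rho^+(1+\rho^+)}=2(q-1). \tag{19}$$

The second factor is a positive, strictly decreasing function of $\rho^+$. Hence (19) determines $\zeta\in(1/2,1)$ as an increasing function of $\rho^+$. Then (18) determines $J$ as a strictly increasing function of $\rho^+$.

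For monotonicity, it remains to show that $J$ is nondecreasing in $\rho$. The derivative $dJ/d\rho$ has the sign of $2V-P\,dV/d\rho$. We have $dV/d\rho=2(q-1)P/\chi$, and convexity of the square gives $(q-1)(P/\chi)^2\le V$. Thus $P\,dV/d\rho\le2\chi V<2V$, as required.

At a fixed point, (18) gives $r=V/U$ and $\zeta=1/(1+r)$. Together with (19), this yields

$$(1-r)U=P,\qquad (1-r)U\chi=2(q-1)r\rho(1+\rho). \tag{20}$$

Eliminating $r$ leaves the polynomial equation $UP\chi=2(q-1)V\rho(1+\rho)$ in $\rho$. It fails at $\rho=1/(q-1)$, so it has finitely many roots.

Next, $P=(\chi/q)\big((q-1)\rho(1+\rho)+U\chi\big)$. By (20),
$$(1-r)U=\frac{U\chi^2(1+r)}{2qr},$$
which is the second equation of (17). The first equation of (20) can be written as $\alpha(1-r-\chi^2/q)=\rho(\chi+r-1)$. Since $1-r-\chi^2/q=(1-r)^2/(1+r)$ and $\rho=(1-\chi)/(q-1)$, this is the first equation of (17).

Finally, $\chi/q\le P/U\le\chi$, with equality on the left for $\alpha=1$ and on the right for $\alpha=0$. Substituting $P/U=1-r$ and the value of $\chi^2$, these inequalities become $2r\le q(1-r^2)$ and $1-r^2\le2qr$. They are equivalent to $r\le r_1$ and $r\ge r_0$, respectively. $\square$

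Before we return to the iterates, we have to examine the two limits that are not states.

**Lemma 4.5** Let $x\to0$, and let $x^+\in F^\circ$ be obtained by exact line search.

1. If $\rho(x)\to\infty$, then $\rho(x^+)\to1/(q-1)$.
2. If $g_1$ is affine and $\rho(x)\to0$, then $\rho(x^+)/\rho(x)\to\infty$.

**Proof.** In the first case $u\to0$, $\sigma\to1$ and, by (2), $\delta^2=o(f)$. Lemma 3.1 and (8) give $\mu=o(|c|)$. Hence $c\neq0$, $d=o(|c|\sqrt f)$ and $\nabla f^Td=(1+o(1))cf$.

By (2) and (5), both $x$ and $x^+$ are $O(\sqrt f)$. Since $\nabla f(0)=\nabla g_1(0)$, both $\nabla f(x^+)^Td$ and $\nabla g_1(x^+)^Td$ equal $(1+o(1))cf$. Multiplying (4) by $f^+/(cf)$ gives $\sigma^+\to1/q$, which is the first claim.

In the second case $w=ev$ with $e=\mu/q$, and (11) gives $b_1=-(1+o(1))e$. Feasible steps therefore have $e\le1+o(1)$. For fixed $e\in(0,1)$, (12) gives $G(x+d)/G(x)\to(1-e)^{2q-1}$. By convexity, the exact step has $e\to1$, and so $x^+=o(\delta)$.

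Consequently, $\nabla g_1^Td=-(1+o(1))\sigma f$ and
$$\nabla f(x^+)^Td=\nabla g_1^Td+\nabla\phi(x^+)^Td=o(f).$$
Multiply (4) by $g_1^+/f$ and use $g_1^+\le g_1$. This gives $\sigma=o(\sigma^+)$, which is the second claim. $\square$

We can now prove the main result.

**Theorem 4.1** Let Assumptions 2.1 and 2.2 hold with $k=1$, and let $\{x^j\}$ be any infinite run of the Iri-Imai algorithm.

1. The convergence is not superlinear: $\liminf_j\|x^{j+1}-x^*\|/\|x^j-x^*\|>0$.

2. Suppose that $\alpha_{\max}\le q\alpha_{\min}$. Then there are an eigenvalue $\alpha$ of $A_1$ and a solution $r$ of (17) such that
$$x^{j+1}-x^*=r(x^j-x^*)+o(\|x^j-x^*\|),\qquad \frac{g_0(x^{j+1})}{g_0(x^j)}\to r^2.$$
The ratio satisfies
$$r_0\le r<\frac1q\qquad\text{or}\qquad1-\frac1{q-1}<r\le r_1.$$
The second alternative holds whenever $\alpha_{\min}\ge1/(3(q-1)^3)$.

3. If $g_1$ is affine, part 2 applies with $r=r_0$. If $g_0$ is affine, it applies with $r=r_1$.

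**Proof.** Let $(\rho_j,v_j)$ be the pair of $x^j$. By Lemma 2.1, $x^j\to0$.

Suppose that $g_1$ is affine and $\liminf\rho_j=0$. Take a subsequence along which $\rho_{j+1}\le\rho_j$, $\rho_{j+1}\to0$, and $(\rho_j,v_j)$ converges, with the limit of $\rho_j$ in $[0,\infty]$. Lemmas 4.1 and 4.5 exclude every possible limit. So $\liminf\rho_j>0$ in the affine case.

In either case, every cluster point of the pairs is now a state or has $\rho=\infty$. Apply Lemmas 4.1, 4.2 and 4.5 to the preceding iterates. This shows first that $\{\rho_j\}$ is eventually bounded. A second application shows that all its cluster points lie in $(0,1/(q-1))$.

Hence $\|x^j\|^2/\phi(x^j)\to2$ by (2). Along a subsequence on which the pairs converge, $\phi(x^{j+1})/\phi(x^j)\to R(\tau^*)>0$. This proves part 1.

For part 2, let $\alpha$ be the largest eigenvalue whose weight $\omega_j$ in $v_j$ does not tend to zero. We claim that $\omega_j\to1$. This is trivial if $A_1=0$. Otherwise, fix $0<\omega<\limsup\omega_j$. If $\omega_j\ge\omega>\omega_{j+1}$ held infinitely often, a cluster point would contradict Lemma 4.3. So $\omega_j\ge\omega$ eventually. Thus $\omega_j$ converges to a positive limit, which is one by Lemma 4.3.

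The map of Lemma 4.4 therefore acts on all cluster points of $\{\rho_j\}$. A number $\bar\rho$ strictly between $\liminf\rho_j$ and $\limsup\rho_j$ is crossed infinitely often in both directions. By monotonicity, the upward crossings give $\bar\rho^+\ge\bar\rho$, and the downward crossings give $\bar\rho^+\le\bar\rho$. There are only finitely many fixed points, so $\rho_j$ converges, and its limit is a fixed point. The two limit relations now follow from (2), (10), (14) and Lemma 4.4.

By (17), the concave function $2qr(1-r)-(1+r)$ is negative at $r$. Since $q\ge3$, it is nonnegative at $1/q$ and at $1-1/(q-1)$. This gives the two alternatives. If $r<1/q$, then (17) and the inequality $(1-\chi)(\chi+r-1)\le r^2/4$ give
$$\alpha\le\frac{(1+r)r^2}{4(q-1)(1-r)^2}<\frac1{3(q-1)^3}.$$

In part 3 we have $A_1=0$ or $A_1=I$, respectively, and Lemma 4.4 gives the value of $r$. $\square$

**Remark 4.1** The condition $\alpha_{\max}\le q\alpha_{\min}$ always holds if $n=2$. For any curved active constraint, it holds once $q\ge1/\alpha_{\min}$, and then the slow alternative occurs.

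**Remark 4.2** Take $m=50$ and $l=m+1$, as in Ref. 6. Then $r_0\approx0.005$ and $r_1\approx0.990$. With an affine active constraint, each iteration eventually gains about 2.3 decimal digits. With a linear objective, one digit costs about 233 iterations. The 49 inactive constraints affect these rates only through the exponent $q$.

## 5 Several Active Constraints and Other Step Lengths

In this section $q\ge2k$, as is the case for $l=m+1$, and at least one active constraint is curved. Let $\underline\alpha>0$ be the smallest curvature share of any curved active constraint.

On $\Omega(\eta)$, near $x^*$, the vector $w$ is bounded for all feasible steps. To see this, multiply (13) by $\sigma_i$ for a curved constraint. The result is at most $O(1+\|w\|)-\eta\underline\alpha\|w\|^2$. So the ray has left the convex set $F$ when $\|w\|$ reaches a suitable constant. We write $R:=\|v-w\|^2$.

**Lemma 5.1** For every $u_0>0$ there is an $R_0>0$, independent of $\eta$, with the following property. If $x\in\Omega(\eta)$ is close enough to $x^*$ and $u\ge u_0$, then every feasible step has $\phi^+/\phi\ge R_0$.

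**Proof.** Let $\beta:=\max\{0,\,1-(1-k/q)/u\}$. The inequality $k\sum\sigma_i^2\ge(1-u)^2$ gives $\sum_{i\le k}(X/u-\sigma_i)\le\beta$. Also $\beta\le k/q$, and $q\ge2k$ implies $\beta\le u-\min\{u_0,1/4\}$.

Let $Z:=\sum_{i\le k}w^TA_iw/\sigma_i\ge\underline\alpha\|w\|^2$. Then $\mu\,v^Tw=w^TH_0w\le q\|w\|^2+Z$. Summing (13) over $i$, we obtain
$$0\le k\Big(1-2v^Tw+\frac{\|w\|^2}{v^Tw}\Big)+\Big(\frac{\beta}{v^Tw}-u\Big)Z+o(\mu).$$
Both $v^Tw$ and $\|w\|$ are within $\sqrt R$ of one. For small $R$, the first term is $O(\sqrt R)$. The second is at most a fixed negative multiple of $Z$, where $Z\ge\underline\alpha/2$ and $\mu=O(Z)$. So the inequality fails if $R$ is below a constant depending only on $q,k,\underline\alpha,u_0$. Now apply (12). $\square$

**Lemma 5.2** Suppose that the line search is exact, or that $k=1$ and the step is any positive step that stays in $F^\circ$. There is a $u_1>0$, independent of $\eta$, such that $u^+\ge\min\{u,u_1\}$ for all $x\in\Omega(\eta)$ close enough to $x^*$.

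If the line search is exact and $u\ge u_0$, then also $s^+\ge\min\{s,s_1\}$, where $s_1>0$ depends on $u_0$ but not on $\eta$.

**Proof.** Multiply (13) by $\sigma_i/u$, sum over $i$, and use (12) together with $1-2v^Tw\le R$. This gives
$$\frac{\phi^+}{\phi}\Big(\frac1{u^+}-\frac1u\Big)\le-\frac{\mu}{u^2}\Big(\sum_{i\le k}\sigma_i^2-\frac{1-u}{q}\Big)+o(\mu).$$
If $u\le1/4$, the last bracket is at least $3/(16k)$, and so $u^+\ge u$.

If $u\ge1/4$, then $f^+/f$ is bounded independently of $\eta$. For exact line search this is (5). For $k=1$ it follows from (12) and (13) on $\Omega(1/4)$. Lemma 5.1 now bounds $u^+=u(\phi^+/\phi)(f/f^+)$ from below.

For the second claim, fix a curved constraint $i$ and let $\theta_0:=\underline\alpha/(5q)$. By (5) and (10),
$$q\sigma_i^+\ge\sigma_i+\underline\alpha u_0\|w\|^2/2.$$
Hence $\sigma_i^+\ge s_1:=\underline\alpha u_0\theta_0^2/(2q)$, unless both $\sigma_i$ and $\|w\|$ are below $\theta_0$.

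In the remaining case, the second order terms of $g_i^+/g_i$ and $f^+/f$ are together at most $3\|w\|^2/\sigma_i$ in absolute value. Also $\|w\|\le\mu\sigma_i/\underline\alpha$. By (11),
$$\frac{g_i^+}{g_i}-\frac{f^+}{f}\ge\mu\Big(\frac1q-\theta_0-\frac{3\theta_0}{\underline\alpha}-o(1)\Big)>0.$$
So $\sigma_i^+>\sigma_i$. $\square$

**Theorem 5.1** Let Assumptions 2.1 and 2.2 hold, with $q\ge2k$ and at least one curved active constraint. For every $\eta>0$ there is an $\epsilon>0$ with the following property. If $g_0(x^0)\le\epsilon$ and $u,\sigma_1,\dots,\sigma_k\ge\eta$ at $x^0$, then the run is infinite, and

$$\liminf_j\frac{\|x^{j+1}-x^*\|}{\|x^j-x^*\|}>0,\qquad \liminf_j\|x^j-x^*\|^{1/j}\ge1-\frac1{\underline\alpha\,(q-k)}.$$

If $k=1$, the same holds for any positive step lengths that do not increase $G$ and for which $x^j\to x^*$.

**Proof.** We have $f(x^j)^q=O(G(x^0))=O(\epsilon^{q-k}\eta^{-k})$. So for small $\epsilon$ the whole run stays in any prescribed neighborhood of $x^*$. By Lemma 5.2 and induction, it stays in a fixed set $\Omega(\eta')$. Lemma 5.1 and (2) then show that the run is infinite, and they give the first inequality.

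Let $\nu:=1/(q-k)$ and $\kappa:=\nu/\underline\alpha$. We may assume that $\kappa<1$. Put $\rho:=s/u$ and $h:=\|w\|$. Since $H_0\preceq\max\{q,1/s\}I$, we have $\mu s\le h\max\{q\rho,1\}$. By (9) and $q\nu\le2$,
$$\mu s\,(X/u^2-\rho)\le h\max\{q\nu^2/4,\ \nu\}=h\nu.$$
Apply (13) to a curved constraint with $\sigma_i=s$, and multiply by $\rho$. Since $\rho$ is bounded and $R$ is bounded away from zero along the run, we get

$$\rho^+-\rho\le\underline\alpha\,h(\kappa-h)/R+o(1). \tag{21}$$

We next claim that

$$\log\frac{1-\kappa}{\sqrt R}\le\frac{1-\kappa}{\kappa}\cdot\frac{h(h-\kappa)}{R}. \tag{22}$$

We know that $\sqrt R\ge1-h$. If equality holds, then (22) follows from
$$\log\frac{1-\kappa}{1-h}\le\frac{h-\kappa}{1-h}\le\frac{h-\kappa}{1-h}\cdot\frac{(1-\kappa)h}{\kappa(1-h)}.$$
If $h\le\kappa$, decreasing $\sqrt R$ to $1-h$ only makes (22) harder to satisfy. If $h>\kappa$ and $\sqrt R<1-\kappa$, the same is true of decreasing $h$ to $1-\sqrt R$. In the remaining case, the left side is nonpositive and the right side is positive. This proves (22).

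Combining (12), (21) and (22), we obtain
$$\log(1-\kappa)-\frac12\log\frac{\phi(x^{j+1})}{\phi(x^j)}\le\frac{1-\kappa}{\nu}(\rho_j-\rho_{j+1})+o(1).$$
Summation gives $\liminf_j\phi(x^j)^{1/(2j)}\ge1-\kappa$, and (2) completes the proof. $\square$

**Remark 5.1** The conclusion of Theorem 5.1 holds for a proportion of the starting points in $\{x\in F:g_0(x)\le\epsilon\}$ that tends to one as $\epsilon\to0$. Indeed, the map $x\mapsto(y,g_1,\dots,g_k)$ has Jacobian tending to one at $x^*$. After scaling $y$ by $\epsilon^{-1/2}$ and the $g_i$ by $\epsilon^{-1}$, the set tends to $\{g_i\ge0,\ \sum g_i+\|y\|^2/2\le1\}$. The part of this limit on which $\min\{u,\sigma_1,\dots,\sigma_k\}<\eta$ has volume tending to zero with $\eta$.

**Remark 5.2** For a linear objective and $k=1$, we have $\underline\alpha=1$. From the starting points of Theorem 5.1, no descent step length rule then has a rate below $1-1/(q-1)$, while exact line search has the rate $r_1$. So a better rule can reduce the asymptotic number of iterations by at most a factor $1+O(1/q)$.

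## 6 Conclusions

Under the assumptions of this paper, the quadratic convergence of the Iri-Imai algorithm is lost at a solution with one active constraint. With a linear objective, every infinite run needs
$$(1+o(1))\,\frac{p\log2}{2\operatorname{arsinh}(1/q)}$$
iterations to reach $g_0<2^{-p}$, as $p\to\infty$. For $l=m+1$, this is about $mp\log2$. The order $mp$ in the global bound of Ref. 6 is thus attained on every problem of this class. By Remark 5.2, the cause lies in the search direction.

Three questions remain open. We do not know whether the pinching condition in Theorem 4.1 is needed for the ratio to exist. For several active constraints, we have obtained lower bounds but no exact rate. Finally, our analysis does not cover an active constraint that is not affine and whose Hessian is singular on $Y$.
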